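\documentclass[onecolumn,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{On Convergent and Divergent Polarization Processes in the Noisiness/Weak-$\ast$ Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nasser showed that the polarization process of a finite Abelian group converges almost surely in the noisiness/weak-$\ast$ topology. Hence every continuous channel functional converges along it, martingale or not. We ask whether conservation of capacity suffices for this conclusion. For Ar{\i}kan-style constructions it does: for every uniformity preserving operation on a finite set, polarizing or not, the process converges almost surely after an explicit relabeling of the input. For general invertible $2\times2$ kernels it does not. We construct a nonlinear kernel on $16$ letters such that, for an open and dense set of channels, the error probability and the Bhattacharyya parameter diverge with positive probability. For some erasure channels they diverge almost surely. On larger alphabets, we construct kernels and channels for which even convergence in distribution fails.
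\end{abstract}

\section{Introduction}

Ar{\i}kan's transformation \cite{Arikan} turns two copies of a binary-input channel into two synthetic channels with the same total symmetric capacity. Repeating it and following a random branch gives the \emph{polarization process}. The transformation has been extended to prime alphabets \cite{STA}, Abelian groups \cite{ParkBarg,SahebiPradhan}, quasigroups \cite{NasserTelatar}, connected compact Abelian groups \cite{Sriramu}, and arbitrary invertible maps on finite alphabets, called \emph{kernels} \cite{MoriTanaka}. The binary operations that polarize all channels were determined in \cite{ErgI,ErgII}.

Most of these results follow a few numerical parameters of the synthetic channels. The channels themselves can be followed through their Blackwell measures \cite{GoelaRaginsky,NasserTop}. In this way, Nasser \cite{NasserConv} proved that for a finite Abelian group the process converges almost surely, in the noisiness/weak-$\ast$ topology, to a deterministic homomorphism channel. The proof has two ingredients. The symmetric capacity is a martingale, and only finitely many channels make its increment vanish. The first ingredient is available for every kernel. The second is not: even for a binary operation, the fixed channels may form a continuum along which the process could drift. The standard examples of non-polarization \cite{KSU,ErgII} do not show whether this happens, since they are channels that the transformation reproduces up to a relabeling of the input.

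In this paper, we study how far the convergence theorem extends. Theorem \ref{theConv} proves almost sure convergence, after an explicit relabeling, for every $2\times2$ kernel whose first output is a bijective function of its first input when the second input is fixed. This covers every binary operation that conserves capacity. Theorem \ref{theDiv} shows that the hypothesis cannot be dropped, using a kernel on four bits that consists of one XOR, one controlled swap and a rewiring. For an open and dense set of channels, which contains the nontrivial $16$-ary erasure and symmetric channels, the error probability has no limit with positive probability. No relabeling can then make the process converge. Theorem \ref{theCycle} shows that the failure can be prescribed. Take any finite list of products of $m$ binary erasure channels, with rational erasure probabilities in $(0,1)$ and a common capacity. In parallel with a fixed auxiliary channel, a suitable kernel cycles through this list forever, along every branch. To our knowledge, these are the first general convergence theorem for non-polarizing operations and the first examples of kernels for which the process diverges modulo relabeling.

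Section \ref{secPrelim} fixes the notation, and Section \ref{secProcess} collects the facts that hold for all kernels. The convergence theorem is proved in Section \ref{secConv}. The divergent kernels are constructed in Sections \ref{secDiv} and \ref{secCycle}.

\section{Preliminaries}
\label{secPrelim}

\subsection{Blackwell Measures}

Let $\cX$ be a set of size $q$ and let $\Delta_\cX$ be its probability simplex. Logarithms are in base $2$. Channel inputs are always uniform, and outputs take values in standard Borel spaces. We write $X\to Y$ for the channel with input $X$ and output $Y$, and $I(W)=I(X;Y)$ for the symmetric capacity of such a channel $W$.

The \emph{Blackwell measure} $\MP_W$ is the law of the posterior $P_{X|Y}\in\Delta_\cX$. It is \emph{balanced}, i.e., its mean is the uniform distribution. Every balanced measure $\MP$ arises in this way, from the joint law $p(x)\,d\MP(p)$. We identify a channel with its Blackwell measure, and convex combinations of channels are convex combinations of measures. For a continuous function $\phi$ on $\Delta_\cX$, define
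$$\langle\phi,W\rangle=\int\phi\,d\MP_W .$$

The \emph{noisiness/weak-$\ast$ topology} \cite{NasserTop} is the coarsest topology that makes all these functionals continuous. It is compact. We metrize it by the Wasserstein distance
$$d(W,V)=\min\EE\|p-r\|_{TV},$$
where the minimum is over the couplings of $p\sim\MP_W$ and $r\sim\MP_V$.

All conditional entropies $H(g(X)|Y,h(X))$ have the form $\langle\phi,W\rangle$. So do the maximum likelihood error probability $P_e(W)$ and the Bhattacharyya parameter $Z(W)$, for which
$$\phi(p)=1-\max_xp(x)\qquad\text{and}\qquad\phi(p)=\frac1{q-1}\sum_{x\neq z}\sqrt{p(x)p(z)},$$
respectively. If $g$ is a permutation of $\cX$, the \emph{relabeling} $gW$ is the channel $g(X)\to Y$. The functionals $I$, $P_e$ and $Z$ are invariant under relabeling.

\subsection{Refining an Observation}

\begin{lemma}
\label{lemRefine}
Let $X$ take values in a finite set, with any distribution, and let $\phi$ be a polynomial on the simplex of that set. There is a constant $c_\phi$, depending only on $\phi$, such that for all random variables $Y$ and $T$,
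$$\EE\|P_{X|Y,T}-P_{X|Y}\|_{TV}^2\leq I(X;T|Y),\qquad\big|\EE\phi(P_{X|Y,T})-\EE\phi(P_{X|Y})\big|\leq c_\phi I(X;T|Y).$$
\end{lemma}
\begin{proof}
The first bound follows from Pinsker's inequality. For the second, expand $\phi$ around $P_{X|Y}$. The linear term has mean zero because $\EE[P_{X|Y,T}|Y]=P_{X|Y}$. The remainder is at most $c_\phi\|P_{X|Y,T}-P_{X|Y}\|_{TV}^2$ in absolute value.
\end{proof}

\subsection{Erasure Channels}

An \emph{erasure channel} on $\FF_2^m$ draws a pattern $e\in\{0,1\}^m$ independently of the input, and reveals $e$ together with the coordinates for which $e_i=0$. The entries of $e$ may be dependent. Their means are the \emph{marginals} of the channel. We write $\otimes$ for the product of channels, and
$$E(x_1,\ldots,x_m)=\BEC(x_1)\otimes\cdots\otimes\BEC(x_m)$$
for the erasure channel with independent entries. The posterior of an erasure channel is uniform on $2^{|e|}$ points, where $|e|=\sum_ie_i$. Therefore,
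\begin{equation}
\label{eqErasure}
I=m-\EE|e|,\qquad P_e=1-\EE2^{-|e|},\qquad Z=\frac{\EE2^{|e|}-1}{2^m-1}.
\end{equation}

\section{The Polarization Process of a Kernel}
\label{secProcess}

\begin{definition}
A \emph{kernel} on $\cX$ is a bijection $f:\cX^2\to\cX^2$. Let $(X,Y)$ and $(X',Y')$ be two independent uses of a channel $W$, and let $(U,U')=f(X,X')$. Define
$$W^-:\;U\to(Y,Y'),\qquad W^+:\;U'\to(Y,Y',U).$$
For a word $s$ over $\{-,+\}$, let $W^s$ be the result of applying its letters from left to right. The \emph{polarization process} is $W_n=W^{S_1\cdots S_n}$, where $S_1,S_2,\ldots$ are independent uniform signs.
\end{definition}

A binary operation $\ast$ is \emph{uniformity preserving} if $(u,u')\mapsto(u\ast u',u')$ is a bijection. These are exactly the operations whose Ar{\i}kan-style transformation conserves the symmetric capacity \cite[Remark 1]{ErgII}. The corresponding kernel is the inverse of that bijection.

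The maps $W\mapsto W^\pm$ are continuous, as was shown for operations in \cite{NasserCont}. Indeed, given two posteriors $p,p'$, let $r$ be the image of $p\times p'$ under $f$, and let $r_1$ be its first marginal. Then $\langle\phi,W^-\rangle$ and $\langle\phi,W^+\rangle$ are the integrals of $\phi(r_1)$ and $\sum_ur_1(u)\phi(r(\cdot|u))$ against $\MP_W\times\MP_W$. Both integrands are continuous in $(p,p')$.

By the chain rule, $I(W^-)+I(W^+)=2I(W)$, so $I(W_n)$ is a bounded martingale. Define the \emph{gap}
$$\gamma(W)=I(W)-I(W^-)=I(W^+)-I(W).$$
The increments of the martingale are $\pm\gamma(W_n)$. As in \cite{AlsanTelatar}, their orthogonality gives
\begin{equation}
\label{eqSquare}
\sum_{n\geq0}\EE\,\gamma(W_n)^2\leq(\log q)^2.
\end{equation}

\begin{lemma}
\label{lemFlat}
Almost surely, every limit point $V$ of $(W_n)_{n\geq0}$ satisfies $\gamma(V^s)=0$ for every word $s$.
\end{lemma}
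\begin{proof}
We have $\EE\gamma(W_n^s)^2\leq2^{|s|}\EE\gamma(W_{n+|s|})^2$, which is summable by \eqref{eqSquare}. Hence $\gamma(W_n^s)\to0$ almost surely. There are countably many words, and $V\mapsto\gamma(V^s)$ is continuous.
\end{proof}

The next lemma says that two processes that start close to each other are likely to stay close forever.

\begin{lemma}
\label{lemStable}
Let $(W_n)$ and $(V_n)$ be the processes of two channels $W$ and $V$, with the same kernel and the same signs. Let $\delta=d(W,V)$ and $\kappa=h_2(\delta)+\delta\log q$, where $h_2$ is the binary entropy function. With probability at least $1-2\sqrt\kappa$, we have $\sup_nd(W_n,V_n)\leq2\kappa^{1/4}$.
\end{lemma}
\begin{proof}
Let $\nu$ be an optimal coupling of $\MP_W$ and $\MP_V$. The joint laws $p(x)\,d\nu(p,r)$ and $r(x)\,d\nu(p,r)$ represent $W$ and $V$ on a common output space, and their total variation distance is $\delta$. By coupling the outputs maximally for each $x$, we get a triple $(X,Y,T)$ in which $X\to Y$ is $W$, $X\to T$ is $V$, and $\mathbb{P}[Y\neq T]=\delta$. Let $J$ be the channel $X\to(Y,T)$. Conditioning on whether $Y=T$ gives $I(J)-I(W)=I(X;T|Y)\leq\kappa$.

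The channel $W_n$ is obtained from $J_n$ by discarding part of the output. Hence $I(J_n)-I(W_n)$ is a nonnegative martingale. By the maximal inequality, it never exceeds $\sqrt\kappa$, except with probability at most $\sqrt\kappa$. Lemma \ref{lemRefine} gives $d(J_n,W_n)^2\leq I(J_n)-I(W_n)$. The same argument applies to $V$, and the triangle inequality completes the proof.
\end{proof}

\section{Convergence for Nondegenerate Kernels}
\label{secConv}

\begin{definition}
A kernel $(x,x')\mapsto(u,u')$ is \emph{nondegenerate} if $x\mapsto u$ is a permutation of $\cX$ for every fixed $x'$.
\end{definition}

The kernel is nondegenerate throughout this section. Since $(x,x')\mapsto(u,x')$ is then a bijection, we can write
$$u=\sigma_{x'}(x),\qquad u'=\rho_u(x'),$$
where all $\sigma_x$ and $\rho_x$ are permutations. Uniformity preserving operations are the case where every $\rho_x$ is the identity.

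The limit need not be deterministic. For example, take $u=(x_1+x_2',x_2)$ and $u'=x'$ on $\FF_2^2$. Then $E(a,b)^-=E(a+b-ab,b)$ and $E(a,b)^+=E(a,ab)$, so all the channels $E(a,0)$ and $E(1,b)$ are fixed. In general, the bound \eqref{eqSquare} controls only the squares of the steps, which does not prevent an endless drift along such a continuum. We will bound the drift by the decrease of a supermartingale.

\subsection{Asymptotic Symmetry}

Let $\Gamma$ be the group generated by all $\sigma_x$ and $\rho_x$. Let $\Gamma_0$ be its smallest normal subgroup containing all $\sigma_x^{-1}\sigma_z$ and $\rho_x^{-1}\rho_z$. Fix a letter $o\in\cX$ and define
$$\tau_-=\sigma_o,\qquad\tau_+=\rho_o,\qquad g_n=\tau_{S_n}\cdots\tau_{S_1},\qquad V_n=g_n^{-1}W_n.$$
Define also the averaging operators
$$T_-=\frac1q\sum_{x\in\cX}\sigma_x,\qquad T_+=\frac1q\sum_{x\in\cX}\rho_x,\qquad T_{s_1\cdots s_k}=T_{s_k}\cdots T_{s_1}.$$

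\begin{lemma}
\label{lemAverage}
For every channel $W$, we have $\gamma(W)\geq0$. For every polynomial $\phi$ and every sign $b$,
$$|\langle\phi,W^b\rangle-\langle\phi,T_bW\rangle|\leq c_\phi\gamma(W).$$
In particular, $\gamma(W)=0$ implies $W^b=T_bW$.
\end{lemma}
\begin{proof}
The channel $U\to(Y,Y',X')$ has posterior $\sigma_{X'}P_{X|Y}$, so it is $T_-W$. Removing $X'$ from its output gives $W^-$. Next, $U$ is uniform and independent of $(X',Y')$. Hence $U'\to(Y',U)$ has posterior $\rho_UP_{X'|Y'}$, so it is $T_+W$. Adding $Y$ to its output gives $W^+$. Since $I(T_\pm W)=I(W)$, the conditional mutual information carried by the extra output is $\gamma(W)$ in both cases. Now apply Lemma \ref{lemRefine}.
\end{proof}

\begin{lemma}
\label{lemSymmetry}
Almost surely, every limit point of $(W_n)_{n\geq0}$ is $\Gamma_0$-invariant.
\end{lemma}
\begin{proof}
Fix $k$. Each channel defines a linear form on the polynomial functions of degree at most $k$. The group $\Gamma$ acts linearly on the finite-dimensional space of such forms, and we choose an invariant inner product on it. Let $\mathcal V$ be the orthogonal complement of the $\Gamma_0$-fixed vectors. It is $\Gamma$-invariant because $\Gamma_0$ is normal. Let $v_n$ be the projection of $W_n$ onto $\mathcal V$. It suffices to show that $v_n\to0$ almost surely, for each $k$. The operators $T_\pm$ have norm at most one, and Lemma \ref{lemAverage} gives a constant $c$ such that
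\begin{equation}
\label{eqError}
\|v_{n+1}-T_{S_{n+1}}v_n\|\leq c\,\gamma(W_n).
\end{equation}

Let $r=|\Gamma|$. Suppose that $v\in\mathcal V$ satisfies $\|T_sv\|=\|v\|$ for all words of length $r$, and hence for all shorter words. An average of vectors of equal norm has that norm only if the vectors coincide. By induction on $|s|\leq r$, we get $T_sv=gv$ whenever $g$ is obtained from $T_s$ by replacing each $T_-$ by some $\sigma_x$ and each $T_+$ by some $\rho_x$. Every $g\in\Gamma$ is a product of fewer than $r$ of these generators. Therefore $\sigma_xgv=\sigma_zgv$ and $\rho_xgv=\rho_zgv$ for all $x,z,g$. This means that $v$ is fixed by $\Gamma_0$, so $v=0$.

By compactness of the unit sphere, there is $\lambda<1$ such that $2^{-r}\sum_{|s|=r}\|T_sv\|^2\leq\lambda^2\|v\|^2$ on $\mathcal V$. Put $a_n=(\EE\|v_n\|^2)^{1/2}$. The future signs are independent of $v_n$, so \eqref{eqError} gives
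$$a_{n+r}\leq\lambda a_n+c\sum_{j=0}^{r-1}\big(\EE\gamma(W_{n+j})^2\big)^{1/2}.$$
The last term is square summable in $n$ by \eqref{eqSquare}. Hence $\sum_na_n^2<\infty$, and $v_n\to0$ almost surely.
\end{proof}

\subsection{Pairs of Partitions}

\begin{definition}
A pair $\Pi=(\cA,\cB)$ of partitions of $\cX$ is \emph{compatible} if:
\begin{enumerate}
\item $\cB$ refines $\cA$;
\item every element of $\Gamma_0$ permutes the blocks of $\cA$ and the blocks of $\cB$;
\item $\sigma_x(B)=\sigma_z(B)$ for all $B\in\cB$ whenever $x$ and $z$ lie in the same block of $\cA$.
\end{enumerate}
It is \emph{admissible} if $g\Pi$ is compatible for every $g\in\Gamma$.
\end{definition}

These pairs are close relatives of the stable partitions and their residues in \cite{ErgI,ErgII}. For a channel $W:X\to Y$, let $A\in\cA$ and $B\in\cB$ be the blocks that contain $X$. For a polynomial $\phi$ on $\Delta_\cX$ and $r\in\Delta_\cB$, let $\bar\phi(r)$ be the value of $\phi$ at the distribution that spreads the mass of each block uniformly over that block. Define
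$$\Psi_{\Pi,\phi}(W)=\EE\,\bar\phi(P_{B|Y,A}),\qquad L_\Pi(W)=H(A|Y)+H(B|Y).$$
Both are integrals of continuous functions against $\MP_W$. The first describes the part of the channel that lies between the two partitions. The second is built from quotient channels, whose capacities were used as submartingales in \cite{NasserTelatar}. The following lemma is the main step: every change of $\Psi$ is paid for by a decrease of $L$.

\begin{lemma}
\label{lemDrift}
Let $\Pi$ be compatible and let $\phi$ be a $\Gamma_0$-invariant polynomial. Write $\Psi=\Psi_{\Pi,\phi}$, $L=L_\Pi$ and $\tilde W^b=\tau_b^{-1}W^b$. For every channel $W$,
$$\sum_{b\in\{-,+\}}|\Psi(\tilde W^b)-\Psi(W)|\leq c_{\bar\phi}\big(2L(W)-L(\tilde W^-)-L(\tilde W^+)\big),$$
and the expression in parentheses is nonnegative.
\end{lemma}
\begin{proof}
Let $\bY=(Y,Y')$. Let $(A,B)$, $(A',B')$ and $(\tilde A,\tilde B)$ be the blocks containing $X$, $X'$ and $\tau_-^{-1}U$, respectively. We have $\tau_-^{-1}U=hX$, where $h=\tau_-^{-1}\sigma_{X'}\in\Gamma_0$. By compatibility, the permutations that $h$ induces on $\cB$ and on $\cA$ depend only on $A'$. So, given $A'$, the variables $\tilde A$ and $A$ determine each other, and so do $\tilde B$ and $B$. Since $A'$ is a function of $B'$, we get
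$$H(\tilde A,A'|\bY)=2H(A|Y),\qquad H(\tilde B,B'|\bY)=2H(B|Y).$$

The input of $\tilde W^+$ is the image of $X'$ under $\tau_+^{-1}\rho_U$, an element of $\Gamma_0$ known to the receiver. Therefore,
$$L(\tilde W^+)=H(A'|\bY,U)+H(B'|\bY,U),\qquad\Psi(\tilde W^+)=\EE\bar\phi(P_{B'|\bY,U,A'}).$$
We also have $L(\tilde W^-)=H(\tilde A|\bY)+H(\tilde B|\bY)$. As $\tilde A$ and $\tilde B$ are functions of $U$, the chain rule gives
\begin{equation}
\label{eqDrift}
2L(W)-L(\tilde W^-)-L(\tilde W^+)=I(A';U|\bY,\tilde A)+I(B';U|\bY,\tilde B).
\end{equation}

For the minus sign,
$$|\Psi(\tilde W^-)-\Psi(W)|\stackrel{(a)}{=}\big|\EE\bar\phi(P_{\tilde B|\bY,\tilde A})-\EE\bar\phi(P_{\tilde B|\bY,\tilde A,A'})\big|\stackrel{(b)}{\leq}c_{\bar\phi}I(A';U|\bY,\tilde A).$$
Here (a) uses $P_{\tilde B|\bY,\tilde A,A'}=hP_{B|Y,A}$ and the invariance of $\phi$, and (b) uses Lemma \ref{lemRefine} and the fact that $\tilde B$ is a function of $U$. For the plus sign,
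$$|\Psi(\tilde W^+)-\Psi(W)|\stackrel{(c)}{=}\big|\EE\bar\phi(P_{B'|\bY,A',\tilde B,U})-\EE\bar\phi(P_{B'|\bY,A',\tilde B})\big|\stackrel{(d)}{\leq}c_{\bar\phi}I(B';U|\bY,\tilde B).$$
Here (c) uses $P_{B'|\bY,A',\tilde B}=P_{B'|\bY,A',B}=P_{B'|Y',A'}$. Step (d) uses Lemma \ref{lemRefine} and $I(B';U|\bY,\tilde B,A')\leq I(B';U|\bY,\tilde B)$, which holds because $A'$ is a function of $B'$. Adding the two bounds and using \eqref{eqDrift} proves the lemma.
\end{proof}

\begin{lemma}
\label{lemMiddle}
If $\Pi$ is admissible and $\phi$ is a $\Gamma_0$-invariant polynomial, then $\Psi_{\Pi,\phi}(V_n)$ converges almost surely.
\end{lemma}
\begin{proof}
For $g\in\Gamma$, we have $\Psi_{\Pi,\phi}(g^{-1}W)=\Psi_{g\Pi,\phi\circ g^{-1}}(W)$ and $L_\Pi(g^{-1}W)=L_{g\Pi}(W)$. The polynomial $\phi\circ g^{-1}$ is $\Gamma_0$-invariant because $\Gamma_0$ is normal. Moreover, $V_{n+1}=g_n^{-1}\tilde W_n^{S_{n+1}}$. Apply Lemma \ref{lemDrift} to $W_n$, $g_n\Pi$ and $\phi\circ g_n^{-1}$, and let $c$ be the largest of the finitely many constants that occur. We get
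$$\sum_{n\geq0}\EE|\Psi_{\Pi,\phi}(V_{n+1})-\Psi_{\Pi,\phi}(V_n)|\leq c\sum_{n\geq0}\EE[L_\Pi(V_n)-L_\Pi(V_{n+1})]\leq2c\log q.$$
So the increments are almost surely absolutely summable.
\end{proof}

The next lemma adapts the strict concavity argument of \cite[Lemma 4]{NasserConv}. It shows that each limit point is completely described by one admissible pair.

\begin{lemma}
\label{lemPair}
Let $V$ be $\Gamma_0$-invariant, with $\gamma(gV)=0$ for all $g\in\Gamma$. There is an admissible pair $\Pi$ such that $\Psi_{\Pi,\phi}(V)=\langle\phi,V\rangle$ for every polynomial $\phi$.
\end{lemma}
\begin{proof}
Let $\mathcal S=\supp(\MP_V)$. Let $\cA$ be the finest partition such that every $p\in\mathcal S$ is concentrated on one block. Let $\cB$ be the partition in which $x$ and $z$ share a block if and only if $p(x)=p(z)$ for all $p\in\mathcal S$. Put $\Pi(V)=(\cA,\cB)$. Every $p\in\mathcal S$ lives on one block of $\cA$ and is constant on each block of $\cB$, which gives the required identity.

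Since $\Pi(gV)=g\Pi(V)$, and since $gV$ satisfies the same hypotheses as $V$, it remains to show that $\Pi(V)$ is compatible. Condition 1 holds because $\MP_V$ is balanced, so every letter has positive mass under some $p\in\mathcal S$. Condition 2 holds because $\mathcal S$ is $\Gamma_0$-invariant. For condition 3, write
$$0=\gamma(V)=\iint\Big[H\Big(\sum_xp'(x)\,\sigma_xp\Big)-H(p)\Big]d\MP_V(p)\,d\MP_V(p').$$
The integrand is continuous and nonnegative, so it vanishes on $\mathcal S\times\mathcal S$. By strict concavity, $\sigma_xp=\sigma_zp$ whenever $p,p'\in\mathcal S$ and $p'(x)p'(z)>0$. By transitivity, the same holds whenever $x$ and $z$ share a block of $\cA$. Then $\sigma_z^{-1}\sigma_x$ fixes every $p\in\mathcal S$, so it maps each block of $\cB$ to itself.
\end{proof}

\begin{theorem}
\label{theConv}
For every nondegenerate kernel on a finite alphabet and every channel $W$, the sequence $(g_n^{-1}W_n)_{n\geq0}$ converges almost surely in the noisiness/weak-$\ast$ topology. In particular, this holds for every uniformity preserving operation.
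\end{theorem}
\begin{proof}
Fix a sample on which the conclusions of Lemmas \ref{lemFlat}, \ref{lemSymmetry} and \ref{lemMiddle} hold. For Lemma \ref{lemMiddle}, we require this for all admissible pairs and for a countable basis of the $\Gamma_0$-invariant polynomials.

Let $V$ be a limit point of $(V_n)$. Along a subsequence, $V_n\to V$ and $g_n$ equals a fixed $g$. Then $gV$ is a limit point of $(W_n)$, so it is $\Gamma_0$-invariant and $\gamma((gV)^s)=0$ for all $s$. On $\Gamma_0$-invariant channels, $T_b$ acts as $\tau_b$. Lemma \ref{lemAverage} and induction give
\begin{equation}
\label{eqRelabel}
(gV)^{s_1\cdots s_k}=\tau_{s_k}\cdots\tau_{s_1}gV.
\end{equation}
Products of $\tau_-$ and $\tau_+$ represent all cosets of $\Gamma_0$ in $\Gamma$. Hence $V$ satisfies the hypotheses of Lemma \ref{lemPair}. For the resulting pair $\Pi$ and every $\Gamma_0$-invariant polynomial $\phi$,
$$\langle\phi,V\rangle=\Psi_{\Pi,\phi}(V)=\lim_{n\to\infty}\Psi_{\Pi,\phi}(V_n),$$
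where the limit is along the full sequence, by Lemma \ref{lemMiddle}. A $\Gamma_0$-invariant measure is determined by its integrals against invariant polynomials. Thus $\Pi$ determines $V$, and $(V_n)$ has only finitely many limit points.

Finally, along any subsequence on which $V_n\to V$, $g_n=g$ and $S_{n+1}=b$, continuity and \eqref{eqRelabel} give $V_{n+1}\to g^{-1}\tau_b^{-1}(gV)^b=V$. By compactness, $d(V_{n+1},V_n)\to0$. In a compact metric space, a sequence with vanishing steps and finitely many limit points converges.
\end{proof}

\begin{corollary}
\label{corConv}
For a nondegenerate kernel, $F(W_n)$ converges almost surely for every continuous functional $F$ that is invariant under relabeling.
\end{corollary}

\begin{remark}
The relabeling cannot be omitted, as the operation $u\ast u'=\pi(u)$ shows for a nontrivial permutation $\pi$. It disappears if $\ast$ has a right identity, which we take as $o$. For an Abelian group $G$, the compatible pairs are $\cA=\cB=G/H$, and we recover \cite[Theorem 1]{NasserConv}.
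\end{remark}

\section{Divergence on Sixteen Letters}
\label{secDiv}

In this section, $\cX=\FF_2^4$ and subscripts denote coordinates. The kernel is
\begin{equation}
\label{eqKernel}
u=\begin{cases}(x_1+x_1',\;x_3,\;x_3',\;x_4)&\text{if }x_4'=0,\\(x_3,\;x_1+x_1',\;x_3',\;x_4)&\text{if }x_4'=1,\end{cases}\qquad\quad u'=(x_2,\;x_2',\;x_1',\;x_4').
\end{equation}
It is invertible, since $u_4'$ tells us whether $u_1$ and $u_2$ were swapped.

The idea is as follows. The first bits undergo Ar{\i}kan's transformation. The loss of $W^-$ is compensated by giving it both copies of a reliable third bit. The controlled swap, which is a Fredkin gate \cite{Fredkin}, then averages the degraded bit with a reliable one and undoes the polarization.

\subsection{A Recurrent Family of Channels}

For $0<a<1$, let $E_a=E(a,a,a^2,0)$.

\begin{lemma}
\label{lemRecurrent}
Let $V$ be an erasure channel with marginals $(x_1,x_2,x_3,0)$, where $0<x_i<1$. Then $V^-$ and $V^+$ are channels of the same kind, and $V^{++}=E_{x_2}$. Moreover, for every $a\in(0,1)$ and every word $s$,
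$$I(E_a^s)=I(E_a),\qquad E_a^{s++}=E_a,\qquad P_e(E_a^-)\neq P_e(E_a),\qquad Z(E_a^-)\neq Z(E_a).$$
\end{lemma}
\begin{proof}
Let $e,e'$ be the patterns in the two uses of $V$. The receiver always knows $X_4'$. Hence $V^+$ is the erasure channel with pattern $(e_2,e_2',e_1\wedge e_1',0)$. Similarly, $V^-$ is the erasure channel with pattern $(e_1\vee e_1',e_3,e_3',0)$, whose first two entries are swapped when $X_4'=1$. Note that $X_4'=U_4'$ is a fair bit independent of $(U,e,e')$. The marginals are therefore
$$(x_2,x_2,x_1^2,0)\ \text{ for }V^+,\qquad(y,y,x_3,0)\ \text{ for }V^-,\quad\text{where }y=\tfrac12(2x_1-x_1^2+x_3).$$
The first two entries of the pattern of $V^+$ are independent. Hence all entries of the pattern of $V^{++}$ are independent, and $V^{++}=E_{x_2}$.

Both transformations fix the marginals $(a,a,a^2,0)$. This proves the two identities for $E_a^s$. Finally, $\EE(1+t)^{|e|}$ equals
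$$(1+ta)^2(1+ta^2)\ \text{ for }E_a,\qquad\big((1+ta)^2-t^2a^2(1-a)^2\big)(1+ta^2)\ \text{ for }E_a^-.$$
Take $t=-\frac12$ and $t=1$, and use \eqref{eqErasure}.
\end{proof}

Thus the process started at $E_a$ returns to $E_a$ after every occurrence of $++$, and to $E_a^-$ after every occurrence of $++-$. For $a=\frac12$, the error probabilities at these times are $260/512$ and $267/512$.

\subsection{Approaching the Family from a General Channel}

For a binary-input channel $Q$, let $Q^\ominus$ and $Q^\oplus$ be Ar{\i}kan's two synthetic channels. We use the known fact that $I(Q^\oplus)>I(Q)$ whenever $0<I(Q)<1$; this is \cite[Lemma 5]{NasserConv} for the group $\FF_2$. Define
$$\bar Q=\tfrac12(Q^\ominus+Q^\oplus),\qquad M(Q)=Q\otimes Q\otimes Q^\oplus\otimes\BEC(0).$$
Note that $M$ is continuous and that $M(\BEC(a))=E_a$.

A channel on $\FF_2^4$ is \emph{split} if $X_4$ is determined by $Y$, and $X_1,X_2,X_3$ are conditionally independent given $Y$. We say that a bit \emph{sees} $Q$ given some data if its posterior given that data has law $\MP_Q$.

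\begin{lemma}
\label{lemSplit}
Let $W$ be a channel with $a=H(X_2|Y,X_1,X_3,X_4)\in(0,1)$. Every limit point $V$ of the sequence $W^+,W^{++},W^{+++},\ldots$ is split and satisfies $H(X_2|Y)=a$.
\end{lemma}
\begin{proof}
Let $Q$ be the channel $X_2\to(Y,X_1,X_3,X_4)$ defined by $W$. Consider two properties that a channel on $\FF_2^4$ may have:
\begin{itemize}
\item[(P1)] Given the output and the last two input bits, the first two bits are independent and both see $Q$.
\item[(P2)] Given the output and the last input bit, the first three bits are independent and see $Q$, $Q$ and $Q^\oplus$.
\end{itemize}
Clearly (P2) implies (P1). For any channel, the output $(Y,Y',U)$ of its plus transform, together with the last input bit $U_4'$, is equivalent to
\begin{equation}
\label{eqKnown}
(Y,X_3,X_4),\qquad(Y',X_3',X_4'),\qquad X_1+X_1'.
\end{equation}
If $U_3'=X_1'$ is added to \eqref{eqKnown}, only $U_1'=X_2$ and $U_2'=X_2'$ remain unknown. Hence $W^+$ has (P1). Next, suppose that a channel has (P1). Then $X_1,X_2,X_1',X_2'$ are independent given the two triples in \eqref{eqKnown}, and each sees $Q$. Hence its plus transform has (P2). Therefore all terms of the sequence, from the second one on, have (P2).

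Let $a'=1-I(Q^\oplus)$, so that $a'<a$. By continuity, $V$ satisfies
$$H(X_1|Y,X_4)=H(X_2|Y,X_4)=a,\qquad H(X_3|Y,X_4)=a',\qquad H(X_1,X_2,X_3|Y,X_4)=2a+a'.$$
So its first three bits are independent given $(Y,X_4)$. It remains to show that $Y$ determines $X_4$.

The plus transform decreases the functional $H(X_4|Y)$ by exactly $I(X_4';U|Y,Y')$. These decrements tend to zero along the sequence. By continuity, $I(X_4';U|Y,Y')=0$ for two uses of $V$. Suppose that the output of $V$ does not determine its last input bit. Then we can fix an output $y'$ for which both values of $X_4'$ have positive probability, and for which $U$ and $X_4'$ are independent given $Y$ and $Y'=y'$. Since $Y$ is independent of $(X',Y')$, the law of $(Y,U)$ given $\{Y'=y',X_4'=j\}$ is the same for $j=0$ and $j=1$.

We compute $H(U_1|Y,U_4)$ under this law. For $j=1$, it equals $H(X_3|Y,X_4)=a'$. For $j=0$, the bit $U_1$ is the sum of $X_1$ and a bit independent of $(X,Y)$, so the entropy is at least $H(X_1|Y,X_4)=a$. This contradicts $a'<a$.
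\end{proof}

\begin{lemma}
\label{lemWord}
Let $V$ be split and let $Q$ be its channel $X_2\to Y$. Then $V^{++-++}=M(\bar Q)$.
\end{lemma}
\begin{proof}
A split channel is determined by the law of $(r_1,r_2,r_3,c)$, where $r_i=P_{X_i|Y}$ and $c=X_4$. Let primes refer to the second use. Let $r^\ominus$ be the posterior of $X_1+X_1'$ given $(Y,Y')$, and let $r^\oplus$ be the posterior of $X_1'$ given $(Y,Y',X_1+X_1')$. The conditional laws of $r^\ominus$ and $r^\oplus$ given $(Y,Y')$ depend only on $(r_1,r_1')$. By \eqref{eqKernel}, both transforms of a split channel are split, with vectors
$$+:\ (r_2,r_2',r^\oplus,c'),\qquad\quad-:\ \begin{cases}(r^\ominus,r_3,r_3',c)&\text{if }c'=0,\\(r_3,r^\ominus,r_3',c)&\text{if }c'=1.\end{cases}$$

In $V^+$, the entry $r_1$ has law $\MP_Q$ and is independent of $(r_2,c)$. Hence in $V^{++}$, the three variables $r_1$, $r_3$ and $(r_2,c)$ are mutually independent. The first two have laws $\MP_Q$ and $\MP_{Q^\oplus}$, and $(r_2,c)$ has the same law as in $V$.

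It follows that in $V^{++-}$, the entry $r_2$ has law $\MP_{\bar Q}$ and is independent of $c$. Now apply the previous paragraph to $V^{++-}$ in place of $V$. All four entries become independent, and the resulting channel is $M(\bar Q)$.
\end{proof}

\begin{lemma}
\label{lemBEC}
Let $Q_0$ be a binary-input channel with $I(Q_0)=1-a$, and let $Q_{k+1}=\bar Q_k$. Then $Q_k\to\BEC(a)$.
\end{lemma}
\begin{proof}
We use the equality case of Ar{\i}kan's Bhattacharyya inequality \cite{Arikan}. For a binary-input channel $Q$, let $z,z'$ be independent copies of $2\sqrt{r(0)r(1)}$, where $r\sim\MP_Q$. Then
$$Z(Q)=\EE z,\qquad Z(Q^\oplus)=\EE zz',\qquad Z(Q^\ominus)=\EE\sqrt{(z+z'-zz')^2-2zz'(1-z)(1-z')}.$$
Hence $Z(\bar Q)\leq Z(Q)$. Equality forces $z\in\{0,1\}$ almost surely, which means that $Q$ is a $\BEC$. The sequence $Z(Q_k)$ is nonincreasing, so by continuity every limit point of $(Q_k)$ gives equality. Since $I(Q_k)=1-a$ for all $k$, the only possible limit point is $\BEC(a)$.
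\end{proof}

\begin{theorem}
\label{theDiv}
Let $(W_n)_{n\geq0}$ be the polarization process of a channel $W$ under the kernel \eqref{eqKernel}.
\begin{enumerate}
\item If $W=E(x_1,x_2,x_3,0)$ with $0<x_i<1$, then almost surely $I(W_n)$ is eventually constant, while neither $P_e(W_n)$ nor $Z(W_n)$ converges.
\item If $0<H(X_2|Y,X_1,X_3,X_4)<1$, then with positive probability neither $P_e(W_n)$ nor $Z(W_n)$ converges. The channels satisfying this condition form an open and dense set.
\end{enumerate}
On these events, no choice of relabelings makes $(W_n)_{n\geq0}$ converge in the noisiness/weak-$\ast$ topology.
\end{theorem}
\begin{proof}
1) By Lemma \ref{lemRecurrent}, the process equals some $E_a$ after the first occurrence of $++$. From then on its capacity is constant. The word $++-$ almost surely occurs infinitely often, so the process visits both $E_a$ and $E_a^-$ infinitely often. These two channels have different values of $P_e$ and of $Z$.

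2) Let $a=H(X_2|Y,X_1,X_3,X_4)$, and let $\mathcal O$ be the closure of the set of all channels $W^s$. By continuity, $\mathcal O$ is invariant under both transformations. By Lemma \ref{lemSplit}, it contains a split channel whose second bit sees a channel $Q_0$ of capacity $1-a$. Repeated use of Lemma \ref{lemWord} shows that $M(Q_k)\in\mathcal O$ for all $k\geq1$. By Lemma \ref{lemBEC}, we get $E_a\in\mathcal O$.

The functionals $P_e$ and $Z$ are uniformly continuous. Choose $\eta>0$ such that moving a channel by at most $\eta$ changes each of them by less than a third of the absolute difference between its values at $E_a$ and $E_a^-$. Choose $s$ with $W^s$ sufficiently close to $E_a$. By Lemma \ref{lemStable}, the processes started at $W^s$ and at $E_a$ stay within $\eta$ of each other forever with probability at least $\frac12$. The second process almost surely visits $E_a$ and $E_a^-$ infinitely often. Hence both $P_e(W_n)$ and $Z(W_n)$ diverge with probability at least $2^{-|s|-1}$.

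The functional $H(X_2|Y,X_1,X_3,X_4)$ is continuous and affine in $\MP_W$, and its range is $[0,1]$. So the preimage of $(0,1)$ is open and dense. The last assertion of the theorem holds because $P_e$ is continuous and invariant under relabeling.
\end{proof}

Part 2 applies to every $16$-ary erasure channel and every $16$-ary symmetric channel that is neither perfect nor useless.

\section{Prescribed Cycles}
\label{secCycle}

We now allow larger alphabets. All vectors in this section have rational entries in $(0,1)$.

For vectors $x,y$ of the same length, write $x\leadsto y$ if there are a noiseless channel $N$ and a nonempty finite sequence of kernels whose successive application turns $E(x)\otimes N$ into $E(y)\otimes N$, for \emph{every} choice of signs. A product of kernels acts separately on the factors of a product channel, and the identity kernel fixes every channel. Hence $\leadsto$ is transitive, and $x\leadsto y$ implies $(x,w)\leadsto(y,w)$ for every $w$.

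Recall that $x$ \emph{majorizes} $y$ if they have equal sums and $\sum_i|x_i-t|\geq\sum_i|y_i-t|$ for all real $t$. This holds if and only if $y$ is a convex combination of rearrangements of $x$ \cite{MOA}. Since our vectors are rational, the weights can be taken rational. For $a\in(0,1)$, put $\underline a=a-\frac12a(1-a)$ and $\overline a=a+\frac12a(1-a)$.

\begin{lemma}
\label{lemMoves}
If $x$ majorizes $y$, then $x\leadsto y$. Moreover, for every rational $a\in(0,1)$,
\begin{equation}
\label{eqSpread}
(a,a,\underline a,\underline a,\overline a,\overline a)\leadsto(\underline a,\overline a,\underline a,\underline a,\overline a,\overline a).
\end{equation}
\end{lemma}
\begin{proof}
Write $y=\frac1R\sum_{j=1}^R\pi_jx$, where the $\pi_j$ are permutations of the $m$ coordinates. Let $N$ be noiseless on $\{1,\ldots,R\}$, and apply the kernel
$$\big((v,c),(v',c')\big)\mapsto\big((\pi_{c'}v,c),(\pi_cv',c')\big).$$
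For each synthetic channel, the index of the permutation is uniform, known to the receiver, and independent of the input. So both are products of $N$ and an erasure channel with marginals $y$. Next, for $i=1,\ldots,m$, apply the kernel that exchanges $v_i$ and $v_i'$. For either sign, it replaces the $i$-th entry of the erasure pattern by an independent copy. After these $m$ steps, the channel is $E(y)\otimes N$.

For \eqref{eqSpread}, start with the bijection that sends $(v,v')$ to
$$w=(v_1+v_1',\,v_2+v_2',\,v_3,v_4,v_3',v_4'),\qquad w'=(v_1',v_2',v_5,v_6,v_5',v_6').$$
It produces two products of binary erasure channels. After subtracting $a$ and dividing by $\frac12a(1-a)$, their vectors of marginals are $\pm(2,2,-1,-1,-1,-1)$. Both majorize $(-1,1,-1,-1,1,1)$, which corresponds to the target. Within the same kernel, permute $w$ according to $c'$ and $w'$ according to $c$, as above, using two lists of permutations of a common length. Both synthetic channels now have the target marginals. The exchange kernels complete the construction.
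\end{proof}

The auxiliary channel in the next theorem is returned intact in each cycle. It is a catalyst, in the sense familiar from entanglement theory \cite{JonathanPlenio}.

\begin{theorem}
\label{theCycle}
Let $x^{(1)},\ldots,x^{(k)}\in(\mathbb Q\cap(0,1))^m$ have equal sums. There are a channel $K$, which is a product of binary erasure channels and a noiseless channel, a kernel, and integers $0=n_1<\cdots<n_k<\ell$ with the following property. For $W=E(x^{(1)})\otimes K$ and every word $s$ with $|s|\equiv n_i\pmod\ell$, the channel $W^s$ is a relabeling of $E(x^{(i)})\otimes K$.
\end{theorem}
\begin{proof}
Let $J\subset(0,1)$ be a compact interval containing all the entries. Cover it by finitely many open intervals $(\underline a_j,\overline a_j)$, $1\leq j\leq r$, with $a_j$ rational. Put
$$z=(a_1,a_1,\ldots,a_r,a_r),\qquad z^*=(\underline a_1,\overline a_1,\ldots,\underline a_r,\overline a_r).$$
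The function $\sum_i|z_i^*-t|-\sum_i|z_i-t|$ is nonnegative, and it is bounded away from zero on $J$. For any $x,y$ in the given list, $\sum_i|y_i-t|-\sum_i|x_i-t|$ is bounded and vanishes outside $J$. After repeating the $a_j$ sufficiently many times, we may therefore assume that $(x,z^*)$ majorizes $(y,z)$ for all such $x,y$. Let $w=(z,z^*,z^*)$. Applying \eqref{eqSpread} to each $a_j$, and then the first part of Lemma \ref{lemMoves}, which also lets us reorder coordinates, we get
$$(x,w)\leadsto(x,z^*,z^*,z^*)\leadsto(y,w).$$

By concatenation, we obtain kernels $f_0,\ldots,f_{\ell-1}$ on one alphabet $\cX_0$ which take $E(x^{(1)},w)\otimes N$ through all the channels $E(x^{(i)},w)\otimes N$ and back to itself, whatever the signs are. It remains to merge them into one kernel. On $\cX_0^\ell$, apply $f_j$ in slot $j$ for every $j$. Then, in both outputs, move the content of each slot $j$ to slot $j+1$ modulo $\ell$. Let $W$ carry $E(x^{(1)},w)\otimes N$ in slot $0$ and be noiseless in the other slots. Every kernel fixes the noiseless channel. So there is always exactly one noisy slot, and its content undergoes $f_0,\ldots,f_{\ell-1}$ periodically.
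\end{proof}

For example, take $x^{(1)}=(\frac12,\frac12)$ and $x^{(2)}=(\epsilon,1-\epsilon)$ with $\epsilon$ small and rational. Two bits are polarized to within $\epsilon$ and then restored, forever and on all branches at the same times. By \eqref{eqErasure}, $P_e(W_n)$ does not converge even in distribution.

\begin{corollary}
Let $F$ be a real functional defined on all discrete memoryless channels, invariant under relabeling and additive under $\otimes$. Suppose that $F(W_n)$ converges in distribution for every kernel and every discrete memoryless channel. Then $F(\BEC(t))$ is an affine function of $t\in\mathbb Q\cap(0,1)$.
\end{corollary}
\begin{proof}
Theorem \ref{theCycle}, applied to $(t,t')$ and $(\frac{t+t'}2,\frac{t+t'}2)$, gives $F(\BEC(t))+F(\BEC(t'))=2F(\BEC(\frac{t+t'}2))$. Hence $F(\BEC(t))$ is affine on every grid $\{j/n:0<j<n\}$, and so on all rationals in $(0,1)$.
\end{proof}

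Thus, on binary erasure channels with rational parameters, an additive functional that converges for all kernels is an affine function of capacity. This excludes the dispersion, the cutoff rate, and Gallager's function $E_0(\rho,\cdot)$ for every $\rho>0$, all taken with uniform input.

\section{Discussion}

The convergence of continuous functionals found in \cite{NasserConv} needs neither a group nor polarization, provided that the functionals are invariant under relabeling. It does need more than conservation of capacity. The two sides are close: by the rearrangeability of three-stage networks \cite{Benes}, every kernel is a composition of three bijections, which modify only the second, the first and the second symbol, in this order. The nondegenerate kernels are exactly those for which the first of these steps can be omitted. Corollary \ref{corConv} therefore holds with the last two steps and fails with all three.

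We have not classified the degenerate kernels for which the process converges. Our examples rely on controlled permutations, which are nonlinear, and we do not know whether an automorphism of $G^2$, for a finite Abelian group $G$, can produce divergence modulo relabeling. We also do not know whether $16$ letters are necessary.

\begin{thebibliography}{99}

\bibitem{Arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, pp. 3051--3073, 2009.

\bibitem{STA} E. \c{S}a\c{s}o\u{g}lu, E. Telatar, and E. Ar{\i}kan, ``Polarization for arbitrary discrete memoryless channels,'' arXiv:0908.0302, 2009.

\bibitem{ParkBarg} W. Park and A. Barg, ``Polar codes for $q$-ary channels, $q=2^r$,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 2, 2013.

\bibitem{SahebiPradhan} A. G. Sahebi and S. S. Pradhan, ``Multilevel polarization of polar codes over arbitrary discrete memoryless channels,'' arXiv:1107.1535, 2011.

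\bibitem{NasserTelatar} R. Nasser and E. Telatar, ``Polar codes for arbitrary DMCs and arbitrary MACs,'' arXiv:1311.3123, 2013.

\bibitem{Sriramu} S. M. Sriramu, L. Gavalakis, I. Kontoyiannis, and A. B. Wagner, ``Polarization on bounded Euclidean spaces and more general compact groups,'' arXiv:2610.32760, 2026.

\bibitem{MoriTanaka} R. Mori and T. Tanaka, ``Channel polarization on $q$-ary discrete memoryless channels by arbitrary kernels,'' arXiv:1001.2662, 2010.

\bibitem{ErgI} R. Nasser, ``Ergodic theory meets polarization. I: An ergodic theory for binary operations,'' arXiv:1406.2943, 2014.

\bibitem{ErgII} R. Nasser, ``Ergodic theory meets polarization. II: A foundation of polarization theory,'' arXiv:1406.2949, 2014.

\bibitem{GoelaRaginsky} N. Goela and M. Raginsky, ``Channel polarization through the lens of Blackwell measures,'' arXiv:1809.05073, 2018.

\bibitem{NasserTop} R. Nasser, ``Topological structures on DMC spaces,'' arXiv:1701.04467, 2017.

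\bibitem{NasserConv} R. Nasser, ``On the convergence of the polarization process in the noisiness/weak-$\ast$ topology,'' arXiv:1810.10821, 2018.

\bibitem{KSU} S. B. Korada, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke, ``Polar codes: Characterization of exponent, bounds, and constructions,'' arXiv:0901.0536, 2009.

\bibitem{NasserCont} R. Nasser, ``Continuity of channel parameters and operations under various DMC topologies,'' arXiv:1701.04466, 2017.

\bibitem{AlsanTelatar} M. Alsan and E. Telatar, ``A simple proof of polarization and polarization for non-stationary memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 9, 2016.

\bibitem{Fredkin} E. Fredkin and T. Toffoli, ``Conservative logic,'' \emph{Int. J. Theor. Phys.}, vol. 21, pp. 219--253, 1982.

\bibitem{MOA} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.

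\bibitem{JonathanPlenio} D. Jonathan and M. B. Plenio, ``Entanglement-assisted local manipulation of pure quantum states,'' \emph{Phys. Rev. Lett.}, vol. 83, pp. 3566--3569, 1999.

\bibitem{Benes} V. E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

\end{thebibliography}

\end{document}
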